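# ROUNDS AND BITS FOR PARTICLE CONTROL IN BRANCHING FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kouritzin's branching particle filters, a particle finds its number of offspring from its own weight, the average weight and one Bernoulli variable. This suits parallel computation, but the total offspring of $N$ particles can have variance of order $N$. We determine how far this can be improved when the Bernoulli parameters are kept and the particles may perform $r$ further global reductions, of total length $B$ bits. A reduction is any commutative, associative operation whose result is announced to all particles. For one branching step with worst-case weights, the least variance is $N^{2^{-r}+o(1)}$ when $r$ is fixed and $C\log N\le B=o(\log^2N)$. For every $r\ge1$, the number of bits required to keep the variance below a sufficiently large constant is $\Theta(\log N+4^{-r}\log^2N)$. The lower bounds hold for every fixed weight window $(a,b)$ with $0<a\le1\le b$. When $b>1$, they also hold in a fixed two-state model with Gaussian noise, for a half-line of first observations.

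*Key words and phrases.* Particle filter, branching, dependent rounding, parallel resampling, communication complexity.

## 1. INTRODUCTION

Let a Markov signal $X$ be observed through $Y_n=h(X_{n-1})+V_n$, where the noise variables $V_n$ are independent with positive density $g$, and put $\alpha_n(x)=g(Y_n-h(x))/g(Y_n)$. The unnormalized filter $\sigma_n(f)$ is the average of $f(X_n)\prod_{j\le n}\alpha_j(X_{j-1})$ over the signal, with the observations held fixed. Normalizing it solves the tracking problem, while the ratio of the total masses for two models is their Bayes factor.

Kouritzin (2017) approximates $\sigma_n$ by weighted particles, initially $N$ in number. Suppose that $M$ particles are alive at some step, with weights $\widehat{\mathbb L}^k>0$ after multiplication by the latest likelihood. Set
$$\mathbb A=\frac1N\sum_{k=1}^M\widehat{\mathbb L}^k,\qquad w_k=\frac{\widehat{\mathbb L}^k}{\mathbb A},\qquad p_k=(w_k-\lfloor w_k\rfloor)\,1_{w_k\notin(a,b)},$$
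where $a\le1\le b$. A particle with $w_k\in(a,b)$ is left alone. Any other is replaced by $\lfloor w_k\rfloor+\rho_k$ copies of weight $\mathbb A$, where $\rho_k$ is Bernoulli with parameter $p_k$. We put $\rho_k=0$ for particles inside the window.

The joint law of the $\rho_k$ is a design choice. It affects particle control through the *branching error*
$$\mathcal E=\sum_{k=1}^M(\rho_k-p_k).\tag{1.1}$$
This is the new number of particles minus its conditional mean. For complete branching ($a=b=1$) that mean is $N$. Branching also multiplies the total weight, from which later Bayes factors are computed, by $1+\mathcal E/N$.

Kouritzin points out that his filters suit parallel computation because a particle needs nothing from the others except their total weight. He reduces $\mathcal E$ by stratification and remarks that further unbiased control could be added. We ask how much control is available if the particles continue to learn only global totals.

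### 1.1. Background

Without communication constraints, one can have $|\mathcal E|<1$. Systematic sampling (Madow (1949)) achieves this with a prefix sum. The tree algorithm of Crisan and Lyons (2002) and the dependent rounding of Srinivasan (2001) pass individual messages between particles; see Gerber et al. (2019) for the use of the latter in filtering. Murray et al. (2016) identify prefix sums as an obstacle to parallel resampling. Their alternatives let particles read each other's weights and do not keep the offspring numbers within one of their means.

Kouritzin's permuted strata also appear as the correlated quantization of Suresh et al. (2022). That paper proves upper and lower bounds for quantizers that receive no feedback, which corresponds to $r=0$ below. Our contribution concerns $r\ge1$, where we know of no earlier lower bound for this problem.

Our model is a multi-round form of the unordered aggregation of Feldman et al. (2010). Both scales in our answer are familiar from other problems. Jowhari et al. (2011) prove a $\log^2N$ space bound for sampling one coordinate from a stream. Repeated square roots govern selection in randomly ordered streams (Chakrabarti et al. (2008)). Exponents $2^{-r}$ also occur in Wu (2026), for parallel samplers that commit batches of independent draws. Here the draws may be arbitrarily dependent and the reductions arbitrary.

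Our lower bound uses the concentration function inequality of Rogozin (1961), a rank observation of Odlyzko (1988), and the Halász-type inequality of Ferber et al. (2022). The last paper also uses disjoint submatrices of large rank as we do. Our algorithms use a summation by parts from the Stein–Chen method (Chen (1975)).

### 1.2. Motivation

The following consequences of Theorems 1 and 2 show what extra communication buys. They concern one step with $N$ particles and a fixed window with $a>0$. The constant $C$ is sufficiently large.

| Extra rounds | Total bits | Least worst-case variance of $\mathcal E$ |
|---|---|---|
| $0$ | $0$ | $\Theta(N)$ |
| fixed $r\ge1$ | from $C\log N$ to $o(\log^2N)$ | $N^{2^{-r}+o(1)}$ |
| $1$ | $C\log^2N$ | $O(1)$ |
| $\lceil\frac12\log\log N\rceil$ | $C\log N$ | $O(1)$ |

Thus each short round halves the exponent of the variance, and no choice of reduction does better.

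### 1.3. Notation

- $\log$ has base 2 and $\ln$ is the natural logarithm.
- $C,c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.
- To *round randomly* to a grid is to move to one of the two adjacent grid points, preserving the mean. *Independent rounding* does this with the grid $\{0,1\}$, independently for each particle.
- $\|p\|=\sum_k\min(p_k,1-p_k)$ for $p\in[0,1]^M$.
- $[m]=\{1,\dots,m\}$. For $x\in\{0,1\}^m$, we write $x(S)=\sum_{k\in S}x_k$ and $|x|=x([m])$.

### 1.4. Layout

Section 2 defines the admissible schemes. Section 3 gives the new algorithms and their guarantees. Section 4 gives the matching lower bounds. The two theorems are proved in Appendices A and B.

## 2. BRANCHING WITH REDUCTIONS

### 2.1. Admissible Schemes

A *configuration* is the list of particle locations and weights before branching. The *public data* consist of $N,M,\mathbb A,a,b$, the observations, and an unlimited random seed that is independent of the configuration. Private coins are regarded as parts of the seed.

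A *$\beta$-bit reduction* consists of a set $G$ with at most $2^\beta$ elements and a commutative, associative operation $\oplus$ on $G$. Each particle submits an element of $G$, and all particles learn the $\oplus$-sum. Modular sums, capped sums and maxima are examples. Several reductions run side by side form a single reduction, and their lengths add.

**Definition 1.** An *$(r,B)$-scheme* performs at most $r$ successive reductions, whose prescribed lengths total at most $B$ bits.

1. Each pair $(G,\oplus)$ may depend on the public data and the earlier results.
2. The submissions of particle $k$, and its final output $\rho_k\in\{0,1\}$, may also depend on its own index, location and weight.
3. For every configuration, $P(\rho_k=1)=p_k$ for all $k$.

No limit is placed on local computation. Condition (3) keeps the branching exactly unbiased. For a fixed window, define
$$V(N,r,B)=\inf_{(r,B)\text{-schemes}}\ \sup_{\text{configurations with }M=N}E\,\mathcal E^2 .$$

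### 2.2. Existing Schemes

Residual branching takes the $\rho_k$ independent. It is a $(0,0)$-scheme with $E\mathcal E^2\le M/4$. The first form of combined branching in Kouritzin (2017, Section 3.2) assigns randomly permuted strata to all particles, and is also a $(0,0)$-scheme.

His second form numbers the resampled particles consecutively. Like systematic sampling, it returns different information to different particles, so it falls outside Definition 1.

## 3. CONTROLLED BRANCHING

We move from $p$ to $\rho$ in *steps*. A step uses one reduction and replaces $p$ by a random $p'\in[0,1]^M$ with $Ep'=p$, where particle $k$ holds coordinate $k$. Each step is given a public number $\nu\ge\|p\|$. We always take $\nu\ge\nu_*$, where $\nu_*\ge3$ is an absolute constant such that $12\sqrt{\nu\ln\nu}\le\nu$ for all $\nu\ge\nu_*$.

### 3.1. A Bounded Correction

The plan is to make a trial draw, learn its error and cancel it. A large error cannot be cancelled without pushing probabilities out of $[0,1]$, and simply truncating it causes bias. The following statistic avoids both problems.

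Let $\zeta_k$ be independent Bernoulli variables with parameters $u_k$, and put
$$\lambda=\sum_ku_k,\qquad Z=\sum_k\zeta_k,\qquad W=\sum_k\zeta_k(1-u_k).$$
For $\tau>0$, let $\chi(z)=\min\{1,(2-|z-\lambda|/\tau)^+\}$ and
$$\Gamma_\tau(Z,W,\lambda)=(Z-\lambda)\chi(Z)-W\big(\chi(Z)-\chi(Z-1)\big).\tag{3.1}$$
Lemma 1 shows that, for suitable $\tau$, this is bounded, has mean exactly zero and usually equals $Z-\lambda$.

### 3.2. Preparation

Both steps below begin in the same way.

**(P1) Split.** Particles with $p_k\le\frac12$ set $q_k:=p_k$. The others set $q_k:=1-p_k$ and complement their result at the end. The two classes are processed side by side with independent coins. We describe one class, giving non-members $q_k=0$.

**(P2) Discretize.** Independently, round each $q_k$ randomly to a multiple of $1/J$, where $J=2\lceil\nu\rceil^2$. Then still $q_k\le\frac12$.

**(P3) Guard.** Include $\mu:=\sum_kq_k$ in the step's reduction. If $\mu>2\nu$, discard the other results and finish by independent rounding of $q$, with fresh coins.

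### 3.3. The Shrinking Step

Set $\tau:=12\sqrt{\nu\ln\nu}$.

1. **Trial draw:** draw independent $\zeta_k\sim$ Bernoulli$(q_k)$.
2. **Reduce:** compute $\mu$, $Z:=\sum_k\zeta_k$ and $W:=\sum_k\zeta_k(1-q_k)$.
3. **Small case:** if $\mu\le4\tau$, return $q':=q$ and stop.
4. **Correct:** set $\eta:=4\tau/\mu$ and
$$q'_k:=(1-\eta)\zeta_k+q_k\Big(\eta-(1-\eta)\frac{\Gamma_\tau(Z,W,\mu)}{\mu}\Big).$$
5. **Return:** if $Z>2\mu$, first apply independent rounding to $q'$. Return $q'$.

### 3.4. The Cascade Step

This step finishes the rounding. The particles form groups of geometrically decreasing size. Each group reports 17 possible outcomes, and one is selected to cancel the error of the preceding group.

Set $I:=\lceil\log\nu\rceil+2$.

1. **Levels:** each particle independently joins level $i<I$ with probability $2^{-i}$, and level $I$ with probability $2^{-(I-1)}$.
2. **Trial draws:** for each $s\in\{0,\frac18,\frac28,\dots,2\}$, draw independent $\zeta_k^s\sim$ Bernoulli$(sq_k)$.
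3. **Reduce:** for all $i$ and $s$, compute the following sums over level $i$:
$$\mu_i:=\sum q_k,\qquad Z_i^s:=\sum\zeta_k^s,\qquad W_i^s:=\sum\zeta_k^s(1-sq_k).$$
4. **Select:** set $c_0:=0$. Using shared coins, repeat for $i:=1,\dots,I$:
   - Set $\bar s_i:=1-c_{i-1}/\mu_i$, with $0/0=0$. Round it randomly to a multiple $s_i$ of $\frac18$.
   - Call level $i$ *good* if $i<I$, $\mu_i\ge2048$ and $\mu_{i+1}\ge\mu_i/4$. If it is good, set
   $$c_i:=(s_i-\bar s_i)\mu_i+\Gamma_{\mu_i/32}(Z_i^{s_i},W_i^{s_i},s_i\mu_i).$$
   Otherwise set $c_i:=0$.
5. **Return:** $q'_k:=\zeta_k^{s_i}$ for each particle $k$ in level $i$.

### 3.5. Particle Control

**Theorem 1.** *There is an absolute constant $C_1$ such that, for every window, every $M\ge2$ and every $r\ge1$, the following schemes exist.*

*(a) An $(r,\,C_1\log M)$-scheme with $E\mathcal E^2\le C_1M^{2^{-r}}\log M$ for every configuration of $M$ particles.*

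*(b) An $\big(r,\,C_1(\log M+4^{-r}\log^2M)\big)$-scheme with $E\mathcal E^2\le C_1$ for every configuration of $M$ particles.*

**Remark 1.** Scheme (a) consists of shrinking steps followed by independent rounding. Scheme (b) consists of shrinking steps followed by one cascade. Both use only capped integer sums, and neither needs the particles to be numbered consecutively.

**Remark 2.** With complete branching, scheme (b) brings the number of particles back to $N$ with bounded mean square error, whatever the weights were.

## 4. LIMITS OF PARTICLE CONTROL

Put
$$\Lambda(N,r,B)=\max\Big\{N^{2^{-r}}\,2^{-18\sqrt{B+\log N}},\ \ N4^{-B}\Big\}.$$

For $b>1$, the *Two-State Model* has a constant signal $X_n=X_0\in\{0,1\}$, sensor $h(x)=x$ and standard normal noise. Its initial law is $P(X_0=1)=\delta/2$, where $\delta=\frac14(1-1/b)$. The filter starts from $N$ independent samples of this law, each of weight 1.

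**Theorem 2.** *Suppose $0<a\le1\le b\le\infty$.*

*(a) There is $c=c(a)>0$ such that, for all $N\ge2$ and $r,B\ge0$,*
$$1+V(N,r,B)\ge c\,\Lambda(N,r,B).$$

*(b) Suppose also that $b>1$, and fix a first observation $Y_1\le\frac12+\ln(a/4)$ in the Two-State Model. There is $c=c(a,b,Y_1)>0$ such that every $(r,B)$-scheme satisfies*
$$1+E\mathcal E^2\ge c\,\Lambda(N,r,B)$$
*at the first branching step, for all $N\ge2$. The expectation is over the initial particles and the seed.*

**Corollary 1.** *Suppose $0<a\le1\le b\le\infty$, and fix $v\ge C_1$.*

1. *If $r\ge1$ is fixed and $C_1\log N\le B=o(\log^2N)$, then $V(N,r,B)=N^{2^{-r}+o(1)}$.*
2. *For $N\ge N_0(a,v)$ and all $r\ge1$, the least integer $B$ with $V(N,r,B)\le v$ lies between two absolute positive multiples of*
$$\log N+4^{-r}\log^2N .$$
3. *If $B=C\log N$ with $C\ge2C_1$ fixed, the least $r$ with $V(N,r,B)\le v$ is $\frac12\log\log N+O(1)$.*

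*Proof.* Claim (1) and the upper bounds in (2) and (3) follow directly from the theorems. Suppose $V(N,r,B)\le v$ and $N$ is large. The second term of $\Lambda$ gives $B\ge\frac13\log N$. The first term then gives
$$2^{-r}\log N\le18\sqrt{4B}+\log\frac{1+v}{c}\le37\sqrt B .$$
These two inequalities give the remaining lower bounds. ∎

**Remark 3.** The difficulty in the Two-State Model comes from individual resampling. Particles inside the window cannot help to correct the count, and the set of particles outside it is not public.

**Remark 4.** The lower bounds concern the error (1.1), with Bernoulli $\rho_k$ and commutative reductions. They do not cover prefix sums or more dispersed offspring laws, and they do not bound the tracking error. The constants have not been optimized, and we make no claim about running times at practical values of $N$.

## 5. CONCLUSIONS

For one branching step with worst-case weights, within Definition 1:

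1. The order $N$ variance of residual branching cannot be improved without further communication.
2. A fixed number $r$ of extra reductions can bring the variance to $N^{2^{-r}+o(1)}$. With $o(\log^2N)$ bits, this exponent is optimal.
3. Bounded variance is compatible with exact unbiasedness. In $r\ge1$ rounds it costs $\Theta(\log N+4^{-r}\log^2N)$ bits.

## 6. APPENDIX A: PROOF OF THEOREM 1

Call $E(\sum_kp'_k-\sum_kp_k)^2$ the *noise* of a mean-preserving operation $p\mapsto p'$. Successive operations form a martingale, so their expected noises add. The noises of the two classes in (P1) also add. Independent rounding has noise at most $\|p\|$.

**Lemma 1.** *In the setting of (3.1), suppose $\tau\ge2$ and $\tau^2\ge\lambda$. Write $D=Z-\lambda$ and $\Gamma=\Gamma_\tau(Z,W,\lambda)$. Then $E\Gamma=0$, $|\Gamma|\le4\tau$, and*
$$\tfrac1{81}E(D-\Gamma)^2\le E\big[D^2;|D|>\tau/2\big]\le3(\lambda+1)\exp\Big(-\frac{\tau^2}{16\lambda+4\tau}\Big).$$

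*Proof.* Let $Z_k=Z-\zeta_k$, which is independent of $\zeta_k$. Each of the two terms in (3.1) has expectation
$$\sum_ku_k(1-u_k)\,E\big[\chi(Z_k+1)-\chi(Z_k)\big].$$
Hence $E\Gamma=0$.

The first term is at most $\tau$ in absolute value. The second vanishes unless $Z\le\lambda+2\tau+1$. Since $0\le W\le Z$ and $\chi$ is $1/\tau$-Lipschitz, its absolute value is at most $(\lambda+2\tau+1)/\tau\le3\tau$.

If $|D|\le\tau/2$, then $\chi(Z)=\chi(Z-1)=1$ and $\Gamma=D$. Otherwise $|D-\Gamma|\le9|D|$. This gives the first displayed inequality. The second follows from the Cauchy–Schwarz inequality, the bound $ED^4\le3\lambda^2+\lambda$, and Bernstein's inequality $P(|D|>\tau/2)\le2\exp(-\tau^2/(8\lambda+2\tau))$. ∎

**Cost of the preparation.** Rounding $q_k$ in (P2) has variance at most $q_k/J$. So this noise, which equals $\operatorname{Var}\mu$, is at most $1/\nu$.

Since $E\mu\le\nu$, on the event $\mu>2\nu$ we have $\mu\le2(\mu-E\mu)^2/\nu$. Thus (P3) contributes at most $E[\mu;\mu>2\nu]\le2/\nu^2$.

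If $\mu\le2\nu$, at most $2\nu J$ of the $q_k$ are nonzero. Every submitted number lies in $[0,1]$, is a multiple of $1/(8J)$, and vanishes when $q_k=0$. In these units, addition capped at $\lceil16\nu J^2\rceil$ is therefore exact when $\mu\le2\nu$. It also detects $\mu>2\nu$. Each sum takes $O(\log\nu)$ bits.

In the next two proofs we may thus condition on the discretized $q$ and assume $\mu\le2\nu$.

**Lemma 2.** *The shrinking step preserves means, uses $O(\log\nu)$ bits, and has noise at most $C/\nu$. It always returns $p'\in[0,1]^M$ with $\|p'\|\le384\sqrt{\nu\ln\nu}$.*

*Proof.* Only the case $\mu>4\tau$ needs attention. Lemma 1 applies and gives $|\Gamma|\le\eta\mu$. The factor multiplying $q_k$ in line (4) therefore lies in $[0,2\eta]$. Since $q_k\le\frac12$, we get $q'_k\in[0,1]$. Also $Eq'_k=q_k$, because $E\Gamma=0$.

With $D=Z-\mu$, after line (4) we have
$$\sum_kq'_k-\mu=(1-\eta)(D-\Gamma),\qquad\|q'\|\le\sum_k|q'_k-\zeta_k|\le\eta(Z+2\mu).$$

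If $Z\le2\mu$, then $\|q'\|\le16\tau$. If $Z>2\mu$, line (5) makes $\|q'\|=0$. In that case $D>\mu>4\tau$, and the added conditional noise is at most $Z+2\mu\le4D\le D^2$.

As $\mu\le2\nu$ and $\tau\le\nu$, the noise from lines (4) and (5) is at most
$$82\,E\big[D^2;|D|>\tau/2\big]\le246(2\nu+1)\nu^{-4}.$$
The two classes together have $\|p'\|\le32\tau$. ∎

**Lemma 3.** *The cascade step preserves means, uses $O(\log^2\nu)$ bits, has noise at most $C$, and returns a vector in $\{0,1\}^M$.*

*Proof.* There are $O(\log\nu)$ sums, which gives the bit count. At a good level Lemma 1 applies, because $(\mu_i/32)^2\ge2\mu_i$. Hence
$$|c_i|\le\mu_i/8+\mu_i/8\le\mu_{i+1}.$$
By induction every $\bar s_i$ lies in $[0,2]$, so the step is well defined.

Condition on the levels and put $e_i=Z_i^{s_i}-\bar s_i\mu_i$. The trial draws of level $i$ are independent of $s_i$ and of all earlier levels. Thus both $e_i$ and $c_i$ have mean zero given the draws and selections of the earlier levels. In particular $Es_i=1$, so $Eq'_k=q_k$.

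Since $c_0=c_I=0$,
$$\sum_kq'_k-\mu=\sum_{i=1}^I(e_i-c_{i-1})=\sum_{i=1}^I(e_i-c_i).$$
The terms of the last sum are martingale differences. Let $v_i$ be their second moments given the levels.

At a good level, Lemma 1 gives $v_i\le C\mu_ie^{-c\mu_i}$. At any other level, $v_i\le\mu_i^2+2\mu_i$. In both cases,
$$v_i\le C(\mu_i+\mu_i^2).\tag{6.1}$$

Now average over the levels and put $\lambda_i=E\mu_i$. Then $\lambda_i=2^{-i}\mu$ for $i<I$, and $\lambda_I=\lambda_{I-1}\le1$. Each $\mu_i$ is a sum of independent variables in $[0,1]$.

If $\lambda_i\le4096$, then (6.1) and $E\mu_i^2\le\lambda_i+\lambda_i^2$ give $Ev_i\le C\lambda_i$. These terms have bounded sum.

If $\lambda_i>4096$, then $\lambda_{i+1}=\lambda_i/2$. By Chernoff's bound, outside an event of probability $4e^{-c\lambda_i}$, both $\mu_i$ and $\mu_{i+1}$ lie between $\frac34$ and $\frac54$ of their means. When they do, level $i$ is good. On the exceptional event use (6.1), Cauchy–Schwarz and $E\mu_i^4\le C\lambda_i^4$. This gives $Ev_i\le C\lambda_i^2e^{-c\lambda_i}$, and these terms also have bounded sum. ∎

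**Proof of Theorem 1.** Let $R=\lfloor\log\log M\rfloor$. For $0\le j\le R$ put
$$y_j=M^{2^{-j}}\ge2,\qquad\nu_j=C_2\,y_j\ln y_j .$$
Choose the absolute constant $C_2$ so large that $\nu_j\ge\nu_*$, $\nu_0\ge M$, and
$$768^2\ln(C_2\,y\ln y)\le C_2\ln y\quad\text{for all }y\ge2 .$$
The last condition implies $384\sqrt{\nu_j\ln\nu_j}\le\nu_{j+1}$ for $j<R$.

By Lemma 2, we may run $j\le R$ shrinking steps with bounds $\nu_0,\dots,\nu_{j-1}$, ending with $\|p'\|\le\nu_j$. Their total noise is at most $C\sum_i1/\nu_i$, which is bounded because $y_i\ge2^{2^{R-i}}$. Their total length is $O(\log M)$, because $\log\nu_i=O(2^{-i}\log M)$.

For (a), take $j=\min(r,R)$ and finish by independent rounding. This adds noise at most $\nu_j$, and $\nu_R$ is bounded since $y_R<4$.

For (b), take $j=\min(r-1,R)$ and finish with the cascade. This adds bounded noise and $O(4^{-j}\log^2M)=O(1+4^{-r}\log^2M)$ bits. ∎

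## 7. APPENDIX B: PROOF OF THEOREM 2

Throughout, $x$ is uniform on $\{0,1\}^m$. Its ones will mark the particles that must branch. A scheme then has to name a set $S$ for which $x(S)$ is close to a target.

We show that a short reduction nearly determines $x(S)$ only for sets in a few small Hamming balls. For every other set, $x(S)$ remains spread out.

We use two published inequalities.

**(R)** (Rogozin (1961).) For independent integer-valued variables $Z_l$,
$$\max_zP\Big(\sum_lZ_l=z\Big)\le C\Big(\sum_l\big(1-\max_zP(Z_l=z)\big)\Big)^{-1/2}.$$

**(H)** (Ferber et al. (2022, Theorem 1.11), with signs replaced by bits.) Suppose real vectors $(v_k)_{k\in T}$ can be partitioned into an even number $R$ of groups, each spanning a space of dimension $K$. Then
$$\max_uP\Big(\sum_{k\in T}x_kv_k=u\Big)\le\Big(2^{-R}\binom R{R/2}\Big)^K\le R^{-K/2}.$$

### 7.1. What a Reduction Reveals

A *summary* is a map $\Phi(x)=\bigoplus_{k\in[m]}\phi_k(x_k)$ into a finite set $G$ with a commutative, associative operation. For nonempty $T\subset[m]$, write $\Phi_T=\bigoplus_{k\in T}\phi_k(x_k)$. Define
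$$e(S,T)=\min_\gamma P\big(x(S\cap T)\ne\gamma(\Phi_T)\big),\qquad\kappa_\Phi(S)=\max\sum_le(S,T_l).$$
The minimum is over functions $\gamma:G\to\mathbb Z$. The maximum is over partitions $(T_l)$ of $[m]$.

**Lemma 4.** *There is an absolute $C_0\ge1$ with the following property. If $\kappa_\Phi(S)\ge L>0$, then for every $\xi\in G$ and every finite set $U$ of integers,*
$$P\big(\Phi=\xi,\ x(S)\in U\big)\le\frac{C_0|U|}{\sqrt L}\,P(\Phi=\xi)+e^{-L/8}.$$

*Proof.* Take a maximizing partition and put
$$\epsilon_l=1-\max_zP\big(x(S\cap T_l)=z\mid\Phi_{T_l}\big).$$
These variables are independent, lie in $[0,1]$, and have means $e(S,T_l)$. Chernoff's bound gives $P(\sum_l\epsilon_l<L/2)\le e^{-L/8}$.

Condition on all the $\Phi_{T_l}$. By commutativity and associativity, they determine $\Phi$. The counts $x(S\cap T_l)$ remain independent under this conditioning. When $\sum_l\epsilon_l\ge L/2$, inequality (R) bounds every conditional atom of $x(S)$ by $C_0/\sqrt L$. Averaging over the event $\Phi=\xi$ finishes the proof. ∎

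**Lemma 5.** *Let $K\ge1$ be an integer with $|G|\le2^{K^2-1}$, and let $L\ge1$. Then the family $\{S:\kappa_\Phi(S)\le L\}$ is covered by fewer than $2^K$ Hamming balls of radius $32^KL$.*

*Proof.* Put $d=32^KL$. A maximal subfamily with pairwise distances greater than $d$ gives a cover. So suppose, for a contradiction, that $S_1,\dots,S_{2^K}$ belong to the family and have pairwise distances greater than $d$.

Form the matrix whose rows are their indicator vectors, and let $v_k$ be its columns. After deleting any $d$ or fewer columns, the rows remain distinct. The remaining matrix then has rank at least $K$. Indeed, a zero-one matrix of rank $s$ has at most $2^s$ distinct rows, since a row is determined by its entries in $s$ spanning columns.

Let $R=4^K$ and $u=\lfloor2^{K+1}L\rfloor+1$. Then
$$uRK\le3K\,8^KL\le d .$$
We can therefore remove, one after another, $uR$ disjoint groups of $K$ linearly independent columns. Combine these into disjoint blocks $T_1,\dots,T_u$, each containing $R$ groups.

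Fix one block $T$. By (H), every atom of the vector
$$\big(x(S_i\cap T)\big)_{i\le2^K}=\sum_{k\in T}x_kv_k$$
has probability at most $2^{-K^2}$. A guess of this vector based on $\Phi_T$ takes at most $2^{K^2-1}$ values, so it is correct with probability at most $\frac12$. Applying this to the best guesses of the separate coordinates gives $\sum_ie(S_i,T)\ge\frac12$.

Complete the blocks to a partition and sum over them. This gives
$$\sum_i\kappa_\Phi(S_i)\ge u/2>2^KL,$$
which is a contradiction. ∎

### 7.2. Adaptive Rounds

Consider a deterministic protocol of the following kind.

- Round 0 announces $|x|$, by addition modulo $m+1$.
- Rounds $1,\dots,r$ are reductions of total length at most $B$. Each is chosen from the earlier results, and the submission of $k$ depends only on those results and $x_k$.
- The output $S\subset[m]$ is a function of all the results.

Let the target $t$ be a real function of $|x|$. For $0<\theta<1$, set
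$$\mathcal G=\{\theta m\le t\le|x|-\theta m\},\qquad L_0=\frac{\theta m}8,\qquad K=\Big\lceil\sqrt{B+\log(m+1)+1}\,\Big\rceil\ge2 .$$

**Proposition 1.** *(i) If $\Delta=2^{-9K}L_0^{2^{-r-1}}$ is at least 1, then*
$$P\big(\mathcal G,\ |x(S)-t|<\Delta\big)\le(5C_0+1)(r+1)2^{-K}.$$

*(ii) For every $\Delta$ with $1\le\Delta\le4L_0$,*
$$P\big(\mathcal G,\ |x(S)-t|<\Delta\big)\le2^B\Big(\frac{3C_0\Delta}{\sqrt{L_0}}+(m+1)e^{-L_0/8}\Big).$$

*Proof.* Fix a possible list $\xi=(\xi_0,\dots,\xi_j)$ of results. Its first $j$ entries specify the operations and submission rules of rounds $0,\dots,j$. Run side by side, these rounds form a summary $\Phi_j$ into a set of at most $(m+1)2^B\le2^{K^2-1}$ elements. By induction on $j$,
$$\{\text{the results through round }j\text{ are }\xi\}=\{\Phi_j(x)=\xi\}.\tag{7.1}$$
Write $\kappa_j=\kappa_{\Phi_j}$. The essential point is that $\kappa_j$ is fixed *before* round $j$ is performed.

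*Round 0.* Given $S'\subset[m]$, pair elements of $S'$ with elements of its complement. For each pair $T$ we have $e(S',T)=\frac14$ under $\Phi_0$. Hence
$$\kappa_0(S')\ge\tfrac14\min(|S'|,m-|S'|).$$
If $\kappa_0(S')\le L_0$, then either $x(S')\le4L_0$ or $x(S')\ge|x|-4L_0$. Therefore, on $\mathcal G$,
$$|x(S')-t|\ge4L_0\quad\text{whenever }\kappa_0(S')\le L_0.\tag{7.2}$$

*Proof of (ii).* For each of the $m+1$ values of $|x|$, there are at most $2^B$ possible outputs. Those with $\kappa_0\le L_0$ are excluded by (7.2). Apply Lemma 4 to each of the others, with $\Phi_0$ and $|U|\le3\Delta$, and add the bounds.

*Proof of (i).* Put $\Delta_0=4L_0$ and, for $j\ge1$,
$$\Delta_j=4^{-K}\sqrt{L_{j-1}},\qquad L_j=32^{-K}\Delta_j .$$
Solving the recursion gives $L_j\ge2^{-14K}L_0^{2^{-j}}$, so $\Delta_{r+1}\ge\Delta\ge1$. It follows that
$$L_0\ge\dots\ge L_r\ge16^K,\qquad\Delta_{j-1}\ge2\Delta_j\ge2\quad(1\le j\le r+1).$$

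For $0\le j\le r$, define the event
$$H_j=\big\{\,|x(S')-t|\ge\Delta_j\text{ for every }S'\text{ with }\kappa_j(S')\le L_j\,\big\}.$$
By (7.2), $\mathcal G\subset H_0$.

Fix $1\le j\le r+1$. To each possible list $\xi$ of results through round $j-1$, attach a collection $\mathcal C(\xi)$ of at most $2^K$ sets:

- If $j\le r$, take the centres given by Lemma 5 for $\Phi_j$ and $L_j$. The balls have radius $\Delta_j$.
- If $j=r+1$, take only the output set.

Let $F_j$ be the event that, for the realized $\xi$, some $S'\in\mathcal C(\xi)$ satisfies both $\kappa_{j-1}(S')>L_{j-1}$ and $|x(S')-t|<2\Delta_j$.

For fixed $\xi$, the target, the collection and $\Phi_{j-1}$ are deterministic. By (7.1) we may apply Lemma 4, with $|U|\le5\Delta_j$. There are at most $2^{K^2}$ lists $\xi$, so
$$P(F_j)\le2^K\Big(\frac{5C_0\Delta_j}{\sqrt{L_{j-1}}}+2^{K^2}e^{-16^K/8}\Big)\le(5C_0+1)2^{-K}.$$

On $H_{j-1}\setminus F_j$, every member of $\mathcal C(\xi)$ misses the target by at least $2\Delta_j$. For members with $\kappa_{j-1}\le L_{j-1}$, this follows from $H_{j-1}$ and $\Delta_{j-1}\ge2\Delta_j$. For the others it follows from the definition of $F_j$.

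If $j\le r$, every set with $\kappa_j\le L_j$ differs from a member of $\mathcal C(\xi)$ in at most $\Delta_j$ elements. Hence $H_{j-1}\setminus F_j\subset H_j$.

Thus, on $\mathcal G\setminus(F_1\cup\dots\cup F_{r+1})$, the output misses the target by at least $2\Delta_{r+1}\ge\Delta$. A union bound proves (i). ∎

### 7.3. Return to Branching

Suppose that $\gamma N\le m\le N$ for a fixed $\gamma>0$, and that $\mathcal G$ contains $\{|x|\ge m/4\}$. We claim that, uniformly in $r$ and $B$,
$$1+E\big(x(S)-t\big)^2\ge c(\theta,\gamma)\,\Lambda(N,r,B).\tag{7.3}$$
Since $\Lambda\le N$, it suffices to treat large $N$. Note that $P(\mathcal G)\to1$.

In Proposition 1(i), the condition $\Delta\ge1$ forces $2^{r+1}\le\log m$. Also $K\ge\sqrt{\log m}$. So the probability bound tends to zero uniformly.

In Proposition 1(ii), take $\Delta=2^{-B}\sqrt{L_0}/(12C_0)$. If $\Delta\ge1$, then $\Delta\le4L_0$ and $2^B\le\sqrt m$. So the probability bound is $\frac14+o(1)$, again uniformly.

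For either choice of $\Delta$, if $\Delta\ge1$ then the error is at least $\Delta$ with probability at least $\frac12$. Hence $1+E(x(S)-t)^2\ge\Delta^2/2$, which also holds trivially when $\Delta<1$. Finally,
$$L_0\ge\frac{\theta\gamma N}8,\qquad K\le\sqrt{B+\log N}+3 .$$
The two choices of $\Delta$ give the two terms of $\Lambda$, proving (7.3).

**Proof of Theorem 2(a).** Let $m=N-1$ and give all particles the same location. For $k\le m$, let $\widehat{\mathbb L}^k=1$ if $x_k=0$ and $\widehat{\mathbb L}^k=a/2$ if $x_k=1$. Give the last particle the weight $N-\sum_{k\le m}\widehat{\mathbb L}^k\ge1$. Then $\mathbb A=1$, and $p_k=ax_k/2$ for $k\le m$.

There are finitely many such configurations. For almost every seed, therefore, $\rho_k=0$ whenever $p_k=0$, simultaneously for all $x$. Fix such a seed and announce $|x|$ as round 0.

The last particle's weight is a function of $|x|$. Its submissions are thus publicly known and can be merged into those of particle 1. Let $S$ be the set of $k\le m$ that, given the results, would output 1 if $x_k=1$. We now have a protocol as in Subsection 7.2, and
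$$\mathcal E=x(S)-t+(\rho_N-p_N),\qquad t=a|x|/2 .$$

Apply (7.3) with $\theta=a/8$ and $\gamma=\frac12$. Use $(x(S)-t)^2\le2\mathcal E^2+2$ and average over the seed. The worst configuration is at least as bad as the average over $x$, which proves (a). ∎

**Proof of Theorem 2(b).** Write the initial particle states as $y_kx_k$, where all these bits are independent, $P(y_k=1)=\delta$ and $P(x_k=1)=\frac12$. With probability tending to one, $m=\sum_ky_k$ lies in $[\delta N/2,\,2\delta N]$. Condition on such a $y$, and retain in $x$ only the $m$ coordinates with $y_k=1$.

The weights of states 0 and 1 are $1$ and $\ell=e^{Y_1-1/2}\le a/4$. Thus
$$\mathbb A=1-(1-\ell)\frac{|x|}N,\qquad1\le\frac1{\mathbb A}\le\frac1{1-2\delta}=\frac2{1+1/b}.$$
The last quantity is at most 2 and is less than $b$. A particle in state 0 therefore has $w_k\in[1,b)$ and $p_k=0$. A particle in state 1 has $p_k=w_k=\ell/\mathbb A\in[\ell,a/2]$.

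Fix the seed as in part (a) and announce $|x|$, which determines $\mathbb A$. The submissions of particles with $y_k=0$ are publicly known and can be merged into those of a retained particle. Defining $S$ as before gives
$$\mathcal E=x(S)-t,\qquad t=\frac{\ell|x|}{\mathbb A}\in\Big[\ell|x|,\ \frac{|x|}2\Big].$$

Apply (7.3) with $\theta=\ell/4$ and $\gamma=\delta/2$, and average over the seed and $y$. This proves (b) for large $N$. Decreasing $c$ covers the remaining values. ∎
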